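# Upper and Lower Bounds on the Leading Constant of Interpolation Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolation search trees, including the non-blocking C-IST, search $n$ keys from a smooth distribution in about $\log_2\log n$ pointer hops. We ask how far this number can be reduced for predecessor queries.

For smoothness parameter $1/2<\alpha<1$, let $b=(4\alpha-1)/(2\alpha-1)$, which exceeds 3. We first give a static linear-space structure that, knowing the smoothness parameters, reads $\log_b\log n+O(1)$ cells. This holds in expectation and with probability $1-1/\log n$.

We then prove lower bounds for space $n\log^{O(1)}n$ and cells of $\log^{O(1)}n$ bits. If the search can describe in advance which keys may share its next cell, the base $b$ is optimal at probability $1-1/\log n$. For arbitrary cell-probe structures the base cannot exceed $2b-1$. Among arbitrary structures, our expected cost is within a factor 3 of optimal, and the factor tends to 1 as $\alpha\to1/2$. The hard densities depend on $n$, but their smoothness constants do not.

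## 1 Introduction

The non-blocking interpolation search tree (C-IST), analyzed by Prokopec, Brown and Alistarh [1], has an $O(\log\log n+p)$ bound on expected search time for smooth keys and $p$ threads. Its authors attribute its speed to a small number of pointer hops. They also note that the SkipTrie [8], which binary-searches over prefix lengths, has asymptotically the same guarantee on such keys.

Both methods take about $\log_2\log n$ hops. We show that a combination beats both by a constant factor, and that little further improvement is possible. We study predecessor queries, since hashing answers membership queries in constant time.

It is convenient to measure smoothness by an exponent $0<\delta<1$, where the classical parameter $\alpha$ corresponds to $\delta=1/(2\alpha)$. Let

$$b=1+\frac1{1-\delta}.$$

Section 2 defines the model and the data structure. Our contributions are as follows.

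- In Section 3, we show that a static linear-space structure needs only $\log_b\log n+O(1)$ probes. It is given the smoothness parameters, but not the density.
- In Section 4.2, we prove a matching leading constant, at probability $1-1/\log n$, for near-linear-space structures *with covers*. Covers generalize the key intervals of C-IST nodes, and allow hashing and arbitrary cell contents.
- In Section 4.3, we drop the assumption of covers and lose less than a factor 2 in the base. As $\delta\to1$, this also determines the expected cost up to a factor $1+o(1)$.

The lower bounds apply to a single search in a quiescent state. They therefore hold for concurrent implementations, whatever their progress guarantee. Section 5 discusses related work, and Section 6 concludes.

## 2 Interpolating Prefix Search

### 2.1 Model

Logarithms are binary unless marked, $\delta$ is fixed, and $n$ is sufficiently large.

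**Definition 1 (Smoothness).** A density $\mu$ on $[0,1)$ is *$(\delta,d)$-smooth* if $\mu(J)\le d\,(|J|/|I|)^\delta\,\mu(I)$ for all intervals $J\subseteq I$.

For $\delta=1/(2\alpha)$, this is the condition of Mehlhorn and Tsakalidis [2], up to the value of the constant $d$.

The stored keys are $n$ independent samples from $\mu$. In the lower bounds, the query is one more sample. A structure sees the first $\ell\ge(1+1/\delta)\log n$ bits of each. It must always return the largest stored key not exceeding the query, if there is one.

Memory cells and addresses have $w$ bits, where $4\ell\le w\le\log^{O(1)}n$. The cost $T$ of a search is its number of probes, that is, cell reads.

A structure is *compact* if, for each $d$, its expected number of nonzero cells on $(\delta,d)$-smooth inputs is $n\log^{O(1)}n$. In particular, a structure that starts from zeroed memory and has polylogarithmic expected amortized insertion cost is compact.

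**Definition 2 (Covers).** A structure *has covers* if, in each of its states, every cell $a$ can be assigned a set of keys $Q_a$ such that:

1. The search for $x$ reads $a$ only if $x\in Q_a$.
2. Every key lies in at most $K=\log^{O(1)}n$ of the sets $Q_a$.
3. Before reading $a$, the search can compute $Q_a$ from $x$ and the contents read so far.

For example, a node of a comparison tree is covered by the interval between the separators above it. A slot of an interpolation table is covered by its subinterval, and a slot of a hash table by its preimage.

### 2.2 Data Types

Let $D=\lceil(\log n)/\delta\rceil$ and $Z=\log^5n$. We identify a binary string $u$ of length $|u|\le D$ with its dyadic interval, and write $n_u$ for the number of samples in it. Its *weight* is

$$\omega(u)=\max\{2^{|v|-|u|}\,n_v : v\text{ is a prefix of }u\}.$$

Extending $u$ by one bit multiplies its weight by a factor in $[1/2,1]$. We call $u$ *full* if $\omega(u)\ge Z$, and then its *rank* is $r(u)=\lfloor\log(\omega(u)/Z)\rfloor$.

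**Invariant 1 (Decay).** If $u'$ extends $u$ by $s$ bits, then $\omega(u')\le4d\,2^{-\delta s}\omega(u)+Z/2$.

If the keys violate the invariant, we store them in a balanced binary search tree. Otherwise, the empty string is full and no string of length $D$ is full. The structure then has two parts.

**Buckets.** Each non-full child of a full string has a bucket. It holds the fewer than $Z$ keys of that interval, together with the last key before the interval. A bucket is a fusion tree [15], which stores $m$ keys in $O(m)$ cells and searches them with $O(1+\log_w m)$ probes. Here that is $O(1)$ probes.

**Dictionary.** Each full string has a one-cell record containing the string, its rank, and a pointer to its children's buckets. A universal hash function maps the records into a table of $n$ cells. A cell that receives several records holds an overflow mark instead. A lookup that sees this mark consults a second, perfect-hash dictionary [14], which takes linear space and $O(1)$ probes.

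### 2.3 Search

Write $x_{\le t}$ for the prefix of $x$ of length $t$, and $f(x)$ for the length of the longest full prefix of $x$. Let $c=\log(16d)/\delta$. The search maintains a range that contains $f(x)$.

```
procedure predecessor(x)
  lo = 0; hi = D - 1
  while lo < hi
    t = lo + ceil((hi - lo) / b)
    if x[1..t] is full, with rank r
      lo = t + r
      hi = min(hi, floor(t + r/δ + c))
    else
      hi = t - 1
  return the predecessor of x in the bucket of x[1..lo+1]
```

Choosing the midpoint for $t$ would guarantee that the range shrinks by a factor 2. Choosing $t=\mathit{lo}$ amounts to pure interpolation, and would guarantee a factor $b-1$. The choice above balances the two outcomes of the test.

## 3 Correctness and Complexity

**Theorem 1 (Upper Bound).** The structure uses $O(n)$ cells, has covers, and is always correct. For every $(\delta,d)$-smooth $\mu$ and every fixed query, the bound $T\le\log_b\log n+O(1)$ holds in expectation and with probability $1-O(1/\log^2n)$. The hidden constants depend on $\delta$ and $d$.

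**Lemma 1 (Decay).** Invariant 1 holds with probability at least $1-1/n$.

*Proof.* By Chernoff and union bounds, with this probability every string $u$ satisfies $n_u\le2n\mu(u)+O(\log n)$ and $n\mu(u)\le2n_u+O(\log n)$. Smoothness then gives

$$n_v\le4d\,2^{-\delta(|v|-|u|)}n_u+O(\log n)$$

whenever $v$ extends $u$. In the maximum defining $\omega(u')$, the prefixes of $u$ contribute $2^{-s}\omega(u)$. Each longer prefix contributes at most $4d\,2^{-\delta s}n_u+O(\log n)$, and $n_u\le\omega(u)$. ∎

**Lemma 2 (Progress).** Under Invariant 1, each iteration keeps $f(x)$ in $[\mathit{lo},\mathit{hi}]$. It strictly decreases the width $W=\mathit{hi}-\mathit{lo}$, to at most $W/b+c$.

*Proof.* The decrease is strict because $\mathit{lo}<t\le\mathit{hi}$. If $x_{\le t}$ is not full, then $f(x)<t$, and the new width is below $W/b$.

Suppose that $x_{\le t}$ is full with rank $r$. Weights at most halve with each bit, so $f(x)\ge t+r$. With $s=f(x)-t$, the invariant gives $Z\le4d\,2^{-\delta s}2^{r+1}Z+Z/2$, so $s\le r/\delta+c$. Both assignments are therefore correct.

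The new width is at most each of

$$(1-1/b)W-r\qquad\text{and}\qquad r(1-\delta)/\delta+c.$$

Averaging these with weights $1-\delta$ and $\delta$ cancels $r$. Since $(1-\delta)(b-1)=1$, the average is $W/b+\delta c$. ∎

*Proof of Theorem 1.* Correctness follows from Lemma 2. Since $b>2$, the width after $i$ iterations is at most $Db^{-i}+2c$. The loop therefore ends after $\log_b\log n+O(1)$ iterations.

Replacing the maximum in $\omega$ by a sum gives $\sum_u\omega(u)\le(D+1)^2n$. Hence there are $O(n/\log^3n)$ full strings, and the space is linear.

The search sees an overflow mark only if a prefix of $x$ collides with a different full string. This has probability $O(D/\log^3n)=O(1/\log^2n)$. Otherwise, each iteration costs one probe. Overflows and the fallback tree add $o(1)$ to the expectation.

Finally, we assign covers. The $O(1)$ header cells are covered by all keys. A cell of either dictionary is covered by the keys having a prefix that hashes to it. Bucket cells, bucket pointers and fallback nodes are covered by their intervals. The search knows each cover in advance, and every key lies in $O(Z)$ of them. ∎

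## 4 Lower Bounds

A quantity is *negligible* if it is $2^{-\Omega((\log\log n)^2)}$. It remains negligible after taking a square root or multiplying by $\log^{O(1)}n$. Distances between probability laws are in total variation.

**Theorem 2 (Structures with Covers).** Let $\beta>b$. There is a constant $d$ and, for each $n$, a random $(\delta,d)$-smooth density and an integer $R=(1-o(1))\log_\beta\log n$, with $R\le\log_\beta\log n$, for which the following holds. Every compact structure with covers satisfies, for all $i$,

$$\Pr[T>i]\ \ge\ \Pr[\mathrm{Bin}(R,1/2)\ge i]-\text{negligible}.$$

**Theorem 3 (Arbitrary Structures).** Let $k\ge2$ be an integer, and let $\beta>1+2(k-1)(b-1)$. The statement of Theorem 2 holds for every compact structure, with $\mathrm{Bin}(R,1-1/k)$ in place of $\mathrm{Bin}(R,1/2)$.

In both proofs, the memory may be any random function of the keys. We fix the random bits of the search, if it has any.

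### 4.1 Hard Densities

For Theorem 2, set $k=2$. In both cases, let

$$\theta=\frac{(1-\delta)(\beta-1)}{k-1}.$$

The hypotheses on $\beta$ let us write $\theta=1+4\gamma$ for Theorem 2 and $\theta=2+4\gamma$ for Theorem 3, with $\gamma>0$.

**Digits.** We write keys in base $B$, a large constant power of two. We need a distribution $\pi$ on digits with

$$\pi(0)=\pi(B-1)=1/B,\qquad B^{-2}\le\pi(i)\le B^{-\delta},$$

whose base-$B$ entropy is at most $\delta+\gamma\delta/(4\beta)$. To obtain it, select $\lceil B^\delta\rceil$ of the $B-2$ inner digits. Give each other inner digit mass $B^{-2}$, and divide the remaining mass equally among the selected digits. The entropy tends to $\delta$ as $B$ grows.

**Phases.** A *node* is a digit string $u$, identified with its interval. From now on, $|u|$ and $x_{\le t}$ count digits. We define $\mu$ from the root down. The *height* of $u$ is $\lambda(u)=\log_B(n\mu(u))$.

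Let $L_j=\beta^{-j}\log_Bn$, and let $R$ be the largest index with $L_R\ge(\log\log n)^2$. A node is in *phase* $j\le R$ if $L_j<\lambda(u)\le L_{j-1}$, and in phase $R+1$ if $\lambda(u)\le L_R$. The first node of a phase on a path is a *head*. Heads of phase $R+1$ are *terminal*.

Each non-terminal head draws a uniform *type* $i\in\{0,\dots,k-1\}$. A node $u$ of the same phase $j$ in its subtree is *flat* if

$$\lambda(u)\le L_j+\tfrac{i}{k-1}(L_{j-1}-L_j),$$

and *steep* otherwise. All nodes of phase $R+1$ are flat.

Every node of phase at most $R$ also draws a uniform cyclic *shift* of the inner digits. A steep node divides its mass among its children according to the shifted $\pi$, and a flat node divides it equally. All draws are independent. The *secret* of a node is whatever it has drawn.

Averaged over the shift, the next digit is uniform, whatever the type. Each digit lowers the height by between $\delta$ and 2. Consequently, every path has heads $v_1,\dots,v_{R+1}$, with $L_{j-1}-2<\lambda(v_j)\le L_{j-1}$. They all have depth at most $\Delta=\lfloor L_0/\delta\rfloor$.

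**Lemma 3 (Smoothness).** Every resulting density is $(\delta,d)$-smooth with $d=4B^{4B+2}$.

*Proof.* Consider two adjacent nodes of equal depth. After their paths split, they use only the digits $0$ and $B-1$, which always have probability $1/B$. Their masses thus differ by a factor at most $B^2$.

Given $J\subseteq I$, choose $s$ with $2B^{-s}\le|I|<2B^{1-s}$. Then $I$ contains a node of depth $s$ and meets at most $2B+1$ of them. Each of these has mass at most $B^{4B}\mu(I)$.

If $|J|>B^{-s}$, the claim is trivial. Otherwise, choose $t\ge s$ with $B^{-t-1}<|J|\le B^{-t}$. Since $J$ meets at most two nodes of depth $t$, we get $\mu(J)\le2B^{4B}B^{-\delta(t-s)}\mu(I)$. The claim follows from $B^{s-t}\le2B^2|J|/|I|$. ∎

The *potential* of a node is $\Phi(u)=\lambda(u)+\delta|u|$. It never increases along a path.

**Lemma 4 (Potential).** If $v_j$ has type $i$, then

$$\Phi(v_j)-\Phi(v_{j+1})\ge i\theta L_j-2.\tag{1}$$

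Call phase $j$ of a path *typical* if also

$$\Phi(v_j)-\Phi(v_{j+1})\le(i\theta+\gamma)L_j.\tag{2}$$

Except with negligible probability, all phases of a $\mu$-random path are typical.

*Proof.* The number of flat nodes in the phase is within 2 of $\frac{i}{k-1}(\beta-1)L_j$. Each lowers $\Phi$ by $1-\delta$, so together they lower it by $i\theta L_j\pm2$.

There are at most $\beta L_j/\delta$ steep nodes in the phase. Under $\mu$, their successive contributions are independent, lie in $[0,2]$, and have mean at most $\gamma\delta/(4\beta)$. By Hoeffding's inequality, they sum to more than $\gamma L_j/2$ with probability $2^{-\Omega(L_j)}$. ∎

To *publish* a set of cells is to list the addresses and contents of its nonzero cells. If there are $m$ of these in expectation, the list has entropy $O(w(m+1))$.

**Lemma 5 (Refreshing).** Let a random variable $\Pi$ determine a set of disjoint nodes and their masses, each at most $\varepsilon$. Let the variables $\sigma_v$, one per node, be independent given $\Pi$, and let $Y$ be any message. Pick node $v$ with probability $\mu(v)$, and no node with the remaining probability. *Refresh* $\sigma_v$, that is, redraw it from its law given $\Pi$. This changes the law of $(\Pi,Y,v,\sigma_v)$ by at most $\sqrt{\varepsilon H(Y)}$.

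*Proof.* Let $\eta_v$ be the distance between the laws of $\sigma_v$ given $(\Pi,Y)$ and given $\Pi$. Mutual information is superadditive over independent variables, so Pinsker's inequality gives $\mathbb E\sum_v\eta_v^2\le H(Y)$. By Cauchy–Schwarz, $\mathbb E\sum_v\mu(v)\eta_v\le\sqrt{\varepsilon H(Y)}$. ∎

**Lemma 6 (Answers).** Let $v$ be the terminal head of a $\mu$-random query. Except with negligible probability, the predecessor is one of the keys in $v$. If those keys are redrawn, keeping their number, then a guess made beforehand is among them with negligible probability.

*Proof.* For a fixed $v$, the query falls in $v$ and before all its samples with probability at most $\int_0^1(1-s)^n\,ds<1/n$. There are at most $nB^{2-L_R}$ terminal heads, which proves the first claim.

The density is uniform on $v$, and $v$ contains at least $2^\ell n^{-1/\delta}\ge n$ possible keys. The expected number of samples in $v$ is at most $B^{L_R}$. A guess therefore succeeds with probability at most $B^{L_R}/n$. ∎

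### 4.2 Structures with Covers

We show that each phase, with probability $1/2$, makes one more probe useless for learning about later phases. We pad every search with probes to a dummy cell whose cover is $[0,1)$.

For a set $Q$ and a node $u$, let $Q[u]$ be the fraction of the interval $u$ that lies in $Q$. Given a query $x$ with heads $v_1,v_2,\dots$, define

$$e_j(t)=\Phi(v_j)-\delta t-(1+2\gamma)L_j.$$

A probe with cover $Q$ is *coarse* in phase $j$ if $Q[x_{\le t}]\ge B^{-e_j(t)}$ for some $t\ge|v_j|$. Otherwise it is *fine*.

For $j=1,\dots,R$, the *pending* probe is the first one not yet settled. Phase $j$ *settles* it if it is coarse and $v_j$ has type 0, or if it is fine and $v_j$ has type 1.

The *view* $V_t$ consists of:

- the whole query $x$;
- the secrets of the proper ancestors of $x_{\le t}$;
- the contents read by the probes settled before the phase of $x_{\le t}$.

Thus $V_{t+1}$ determines both $V_t$ and the secret of $x_{\le t}$.

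In the *hybrid experiment* $\mathcal H_t$, the density, the keys and the memory are generated as usual. The first $t$ digits of $x$ are drawn from $\mu$, and the rest are uniform. The real experiment is $\mathcal H_\Delta$.

**Lemma 7 (Blindness).** Let $\mathcal V$ be the set of depth-$t$ nodes that are terminal heads or have phase at most $R$. Let $\Pi$ and $(\sigma_v)_{v\in\mathcal V}$ be functions of the secrets and the samples. Suppose that $\Pi$ determines all secrets at depths less than $t$, and that the $\sigma_v$ are independent given $\Pi$. In $\mathcal H_t$, on the event $v=x_{\le t}\in\mathcal V$, refreshing $\sigma_v$ changes the law of $(\Pi,V_t,\sigma_v)$ negligibly.

*Proof.* Discard the nodes whose path has completed an atypical phase, as their total mass is negligible. Divide the others into $O(\log n)$ classes according to $h=\lfloor\lambda(v)\rfloor$, and fix one class. Put

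$$g=\gamma L_R,\qquad q=B^{-h-g}.$$

**The published cells.** Let $C_1,\dots,C_R$ be independent random sets, each containing every address independently with probability $q$. Let $C_0$ consist of the cells $a$ such that $Q_a[u]\ge1/(qn\mu(u))$ for some node $u$ of depth at most $t$. Since $\sum_aQ_a[u]\le K$, a node $u$ contributes at most $Kqn\mu(u)$ cells. Hence $|C_0|\le K(t+1)qn$.

Let $Y$ publish $C_0\cup\dots\cup C_R$. It lists $qn\log^{O(1)}n$ cells in expectation, and each node of the class has mass at most $B^{h+1}/n$. Apply Lemma 5, adding $C_1,\dots,C_R$ to $\Pi$. Refreshing $\sigma_v$ has a negligible effect even in the presence of

$$P=(\Pi,C_1,\dots,C_R,Y,v).$$

It therefore suffices to generate $V_t$ from $P$ with negligible error. We do this for every fixed density, key set, memory and node $v$, averaging only over $C_1,\dots,C_R$. Let $v$ have phase $m$, and note that $h\le L_j$ for all $j<m$.

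**Coarse probes are published.** Suppose that phase $j<m$ settles a coarse probe of some $x\in v$. For $|v_j|\le s\le|v_{j+1}|$, inequality (2) with $i=0$ gives

$$e_j(s)\le\lambda(x_{\le s})-(1+\gamma)L_j.$$

The right side is negative at $s=|v_{j+1}|$, and $e_j$ is decreasing. So the prefix $u$ that witnesses coarseness has depth less than $|v_{j+1}|\le t$. It satisfies

$$Q[u]\ge B^{-\lambda(u)+h+g}=1/(qn\mu(u)).$$

The probed cell is therefore in $C_0$.

**Fine probes rarely coincide.** Suppose that phase $j<m$ settles a fine probe of $x\in v$, at address $a_j(x)$. Let $\nu_j\ge1$ be the number of type-1 phases among $j,\dots,m-1$. Summing (1) over them and using $\theta=1+4\gamma$ gives

$$e_j(t)\ \ge\ \lambda(v)+(2\gamma L_j-2)+\sum_{\substack{j<j'<m\\ \text{of type 1}}}(\theta L_{j'}-2)\ \ge\ \nu_j(h+2g-2).$$

Since the probe is fine,

$$Q_{a_j(x)}[v]\le(qB^{2-g})^{\nu_j}.\tag{3}$$

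**Generating the view.** For $x\in v$, define

$$X(x)=\prod_j\frac{\mathbf 1[a_j(x)\in C_j]}{q},$$

where $j<m$ ranges over the phases that settle a fine probe of $x$. Then $\mathbb E\,X(x)=1$.

The function $X$ can be computed from $P$ by simulating the search. By Definition 2, the simulation knows the cover of each pending probe, so it knows whether that probe is settled. A settled coarse probe reads a published cell. A settled fine probe either reads a published cell of $C_j$, or shows that $X(x)=0$. Whenever $X(x)>0$, the simulation also recovers $V_t$.

Let $\bar X$ be the average of $X$ over the interval $v$. We have $\mathbb E[X(x)X(x')]=q^{-z}$, where $z$ counts the phases in which $x$ and $x'$ settle fine probes at the same address. If $j$ is the first such phase, then $z\le\nu_j$ and $x'\in Q_{a_j(x)}$. By (3),

$$\mathbb E\,\bar X^2\le1+\sum_jq^{-\nu_j}(qB^{2-g})^{\nu_j}\le1+RB^{2-g}.$$

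Thus $\mathbb E|\bar X-1|$ is negligible.

Draw $x\in v$ with density $X/\bar X$ relative to the uniform law, or arbitrarily if $\bar X=0$. The joint law of $(C_1,\dots,C_R,x)$ is within $\mathbb E|\bar X-1|$ of the law with density $X$. Under the latter, $x$ is uniform on $v$, as it is in $\mathcal H_t$. The view recovered for this $x$ has the required law up to negligible error. ∎

*Proof of Theorem 2.* Apply Lemma 7 with $\Pi$ the secrets at depths less than $t$, and $\sigma_v$ the secret of $v$. Experiment $\mathcal H_{t+1}$ is obtained from $\mathcal H_t$ by reweighting with the factor

$$B\,\mu(x_{\le t+1})/\mu(x_{\le t})\le B.$$

This factor is a function of $(V_t,\sigma_v)$, and equals 1 in phase $R+1$. For each type, it averages to 1 over a fresh shift. Up to negligible error, it follows that:

(a) $V_t$ has the same law in $\mathcal H_t$ and $\mathcal H_{t+1}$.

(b) In $\mathcal H_{t+1}$, if $x_{\le t}$ is a non-terminal head, then its type is uniform given $V_t$.

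For $s>t$, the view $V_s$ determines $V_t$ and that type. Applying (a) at depths $t+1,\dots,\Delta-1$ therefore carries (b) to the real experiment. Summing the errors over $t$, the type of $v_j$ is negligibly far from uniform given $V_{|v_j|}$.

This view determines which earlier phases settled a probe, and whether the pending probe is coarse. Exactly one of the two types settles it. So the total number $N$ of settled probes is negligibly far from $\mathrm{Bin}(R,1/2)$.

It remains to show that $T\le N$ has negligible probability. In that event, the view at the terminal head determines the answer. For each $t$, apply Lemma 7 again. Let $\Pi$ consist of all secrets and the sample counts of the depth-$t$ nodes, and let $\sigma_v$ be the samples in $v$. On the event that $x_{\le t}$ is a terminal head, $\mathcal H_t$ agrees with the real experiment. By Lemma 6, a function of the view names a key in $v$ only with negligible probability, whereas the correct answer does so with all but negligible probability. ∎

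### 4.3 Arbitrary Structures

Without covers, the view need not reveal whether a probe is coarse. We instead publish the probed cells outright, and redraw irrelevant digits of the query to steer probes into them. This requires $\theta=2+4\gamma$.

For a head $v_j$ and $1\le i<k$, define the *cut*

$$t_i=\lfloor(\Phi(v_j)-i\theta L_j)/\delta\rfloor.$$

**Lemma 8 (Cuts).** If $v_j$ has type $i$, then every terminal head below it has depth at most $t_i$. If its type is less than $i$ and phase $j$ of $x$ is typical, then $\lambda(x_{\le t_i})\ge(2+3\gamma)L_j$.

*Proof.* In the first case, (1) shows that a terminal head $v$ satisfies

$$\delta|v|+L_R-2\le\Phi(v)\le\Phi(v_j)-i\theta L_j+2,$$

and $L_R\ge4$. Since the cuts do not depend on the type, this also shows that $t_i\ge|v_j|$.

In the second case, let $s=\min(t_i,|v_{j+1}|)$. By (2), $\lambda(x_{\le s})\ge(\theta-\gamma)L_j=(2+3\gamma)L_j$. This exceeds the height of $v_{j+1}$, so $s=t_i$. ∎

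*Proof of Theorem 3.* For $j=0,\dots,R$, we construct a public record $P_j$. It contains the secrets of the first $j$ phases, some independent randomness, and a list publishing a set of cells $A_j$. The record determines $A_j$ and a map $F_j$ from queries to queries.

Let $N_j(x)$ be the number of probes that the search for $F_j(x)$ makes before it first leaves $A_j$, or $\infty$ if it never does. The function $N_j$ is determined by $P_j$. For a fresh $x\sim\mu$, we maintain three properties:

1. The list contains $nB^{-(1+\gamma)L_j}\log^{O(1)}n$ cells in expectation.
2. Given the density, keys and memory, $F_j(x)$ has law $\mu$. It has the same terminal head as $x$.
3. Up to negligible error, $N_j(x)$ stochastically dominates $\mathrm{Bin}(j,1-1/k)$.

Initially, $A_0$ is empty and $F_0$ is the identity. Suppose that $P_{j-1}$ has been constructed.

**Labels.** Let $a(x)$ be the first address outside $A_{j-1}$ read by the search for $F_{j-1}(x)$, or address 0 if there is none. Let $p_u(a)$ be the fraction of points $x$ of node $u$ with $a(x)=a$. The *label* of $x$ is the largest $i\ge1$ such that

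$$p_{x_{\le t_i}}(a(x))\ge B^{-(1+2\gamma)L_j},$$

or 0 if there is no such $i$. It is determined by $(P_{j-1},x)$.

Apply Lemma 5 to the heads of phase $j$. Let $Y$ be the list, $\Pi$ the rest of $P_{j-1}$, and $\sigma_v$ all secrets in the subtree of $v$. These heads have mass at most $B^{L_{j-1}}/n$, so the error is negligible by property 1. For $j=1$ the list is empty and there is no error.

With fresh secrets, a query drawn inside $v_j$ is uniform on $v_j$, whatever the type. So the type of $v_j$ is negligibly far from uniform given $(P_{j-1},x)$. In particular, it differs from the label with conditional probability $1-1/k$, up to negligible error.

**Redrawing digits.** Give each address $a$ an independent exponential variable $E_a$ of mean 1. If $v_j$ has type 0, let $x'=x$. If it has type $i\ge1$, let $u=x_{\le t_i}$, and choose the address $a$ minimizing $E_a/p_u(a)$. Then let $x'$ be a uniform point of $u$ with $a(x')=a$. All randomness used here joins $P_j$. Set $F_j(x)=F_{j-1}(x')$.

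The minimizing address has law $p_u$, so $x'$ is uniform on $u$. By Lemma 8, $\mu$ is also uniform on $u$. Hence $x'$ and $x$ have the same joint law with the secrets, keys, memory and $P_{j-1}$. They also have the same terminal head. This proves property 2.

**Publishing.** Form $A_j$ by adding two kinds of address to $A_{j-1}$:

- every $a$ with $E_a\le B^{-(1+\gamma)L_j}$;
- every $a$ with $p_u(a)\ge B^{-(1+2\gamma)L_j}$ for some phase-$j$ node $u$ of height at least $(2+3\gamma)L_j$.

An address is of the first kind with probability at most $B^{-(1+\gamma)L_j}$. For the second kind, there are at most $(\Delta+1)nB^{-(2+3\gamma)L_j}$ nodes, each contributing at most $B^{(1+2\gamma)L_j}$ addresses. Together with compactness, this proves property 1.

**Progress.** Suppose that the type is less than the label of $x'$. If the phase is typical, Lemma 8 shows that $a(x')$ is of the second kind.

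Suppose that the type $i$ exceeds the label. Then the chosen address has $p_u(a)<B^{-(1+2\gamma)L_j}$ for $u=x_{\le t_i}$. The minimum $E_a/p_u(a)$ is exponential with mean 1, so it exceeds $B^{\gamma L_j}$ with negligible probability. Outside that event, $a$ is of the first kind.

Thus, except with negligible probability,

$$N_j(x)\ge N_{j-1}(x')+\mathbf 1[\text{the type differs from the label of }x'].$$

This proves property 3.

Finally, apply Lemma 5 to the terminal heads, adding their sample counts to $\Pi$ and letting $\sigma_v$ be their samples. By Lemma 6, an answer computed from $(P_R,x)$ is correct for $F_R(x)$ with negligible probability. So, with all but negligible probability, $N_R(x)$ is finite and the search for $F_R(x)$ makes more than $N_R(x)$ probes. Properties 2 and 3 complete the proof. ∎

### 4.4 Summary

Define the *leading constant* as the infimum of all $C$ such that, for every $d$, some compact structure uses at most $(C+o(1))\log\log n$ probes, uniformly over $(\delta,d)$-smooth densities.

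**Corollary 1 (Leading Constant).** The leading constant obeys the following bounds, where $k\ge2$ is any integer.

| Structures | Cost measure | Lower bound | Upper bound |
|---|---|---|---|
| With covers | probability $1-1/\log n$ | $1/\log b$ | $1/\log b$ |
| Arbitrary | probability $1-1/\log n$ | $1/\log(2b-1)$ | $1/\log b$ |
| Arbitrary | expectation | $\dfrac{1-1/k}{\log(1+2(k-1)(b-1))}$ | $1/\log b$ |

*Proof.* Theorem 1 gives the upper bounds. With $k=2$, Theorems 2 and 3 give $\Pr[T>R]\ge2^{-R}-\text{negligible}$. This exceeds $1/\log n$ because $\beta>2$. Summing the tails in Theorem 3 gives $\mathbb E\,T\ge(1-1/k)R-o(1)$. By averaging, each bound holds for some density in the support. Now let $\beta$ decrease to its threshold. ∎

In the classical range $\delta>1/2$ we have $b>3$. The ratio of the bounds is then below 1.47 in the second row, and below 2.94 in the third row with $k=2$. With $k=\lceil\log b\rceil$, the ratio in the third row tends to 1 as $\delta\to1$.

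## 5 Related Work

Mehlhorn and Tsakalidis [2] introduced smooth densities and the sequential tree underlying the C-IST. Later work enlarged the class of distributions and obtained high-probability bounds [3, 4, 5]. Belazzougui, Kaporis and Spirakis [5] reach constant time with space $n^{1+\varepsilon}$, so our space restriction is necessary. They and Čunát [6] reduce smooth inputs to a polynomial universe. In linear space, these works give $O(\log\log n)$ for the class studied here. We know of no published work that determines the leading constant.

Binary search on hashed prefixes is due to Willard [7]. Waldvogel et al. [9] made it asymmetric, and let a successful lookup narrow the remaining prefix lengths. Our algorithm uses both ideas. It adds the two-sided bound supplied by a rank, and the split that yields the base $b$.

Yao and Yao [12] proved a doubly logarithmic lower bound for an unindexed sorted table of uniform keys. Croquevielle et al. [13] give lower bounds for specific forms of learned index. Neither result covers general data structures.

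The closest lower bounds are those of Pătraşcu and Thorup [10, 11], who prove $\Theta(\log\log n)$ for worst-case keys from a polynomial universe in near-linear space. Their hard key sets have long non-branching prefixes, which smoothness excludes. Publishing cells, dividing the input into many independent subproblems, and hiding which part of the query matters all come from their work. Section 4.3 adapts that method to independent smooth samples.

We also use cell sampling, as in [16], and a weighted form of min-wise sampling [17]. Fixing the masses of the extreme digits is a device for constructing doubling measures that goes back to Kahane [18]. The sharp base in Section 4.2 comes from testing a cover at every depth, and from inequality (3), which allows all fine probes to be sampled at once.

## 6 Conclusion

On smooth keys, the $\log_2\log n$ hops of an interpolation search tree can be reduced to $\log_b\log n+O(1)$ probes. For compact structures with covers, no larger base is possible at probability $1-1/\log n$. For arbitrary compact structures, no base above $2b-1$ is possible.

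We have not closed the gap between $b$ and $2b-1$, or determined the exact expected cost for fixed $\delta$. Our upper bound is static, and its additive constant is not optimized. Whether a non-blocking version would outperform the C-IST at practical sizes remains open.
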